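# The Minimax Exponent for the Slope in Quantile Regression with Functional and Varying Coefficient Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the slope function in a quantile regression model with a functional linear part and $p+1$ varying coefficients. We assume polynomial decay of the covariance eigenvalues and slope coefficients, fourth moment and identifiability conditions, and scalar covariates whose density is bounded above and below on a box. We determine the minimax exponent for every $p$, every Hölder smoothness $q>0$ of the varying coefficients and every Hölder smoothness $s>0$ of the conditional error density. It is the least of three explicit exponents. The rate of functional linear regression is attained above an explicit threshold for $q$ and is missed by a power of $n$ below it. At and below the threshold, the bounds agree up to an arbitrarily small power of $n$. The estimator uses the parameters of the class, and the functional covariate may depend on the scalar ones.

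**Key words and phrases:** *Functional data analysis, quantile regression, varying coefficient, minimax rate, bias correction.*

**AMS Subject Classifications:** *Primary* 62G05, *Secondary* 62G20, 62C20.

**Short title:** *Minimax Exponent in a Hybrid Quantile Model*

## 1 Introduction

Many studies record a curve and several scalar measurements on each subject. The curve can often be entered linearly, while the effects of the scalar measurements change with an index variable. Ding, Zhang and Zhang (2018) studied the corresponding quantile model

$$Y=\alpha_0(U)+\sum_{j=1}^pX_j\alpha_j(U)+\int_{\mathcal I}\beta(t)Z(t)\,dt+\varepsilon ,\tag{1}$$

where $\varepsilon$ has conditional $\tau$th quantile zero. Suppose that the covariance eigenvalues of $Z$ decay as $j^{-\beta_1}$, the coefficients of $\beta$ are $O(j^{-\beta_2})$, and the $\alpha_j$ have smoothness $q$. Their Theorem 1 gives the integrated squared error $O_p(n^{-(2\beta_2-1)/(\beta_1+2\beta_2)})$, which we call the oracle rate. It requires

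$$\beta_2>8+3\beta_1/2,\qquad q>(3\beta_1+6\beta_2-2)/4,$$

and hence $q>14$. It also requires separated eigenvalues, a Lipschitz error density and orthogonality between the covariates.

The oracle rate is due to Hall and Horowitz (2007) for mean regression. Kato (2012) obtained it for quantile regression without varying coefficients, with separated eigenvalues and $\beta_2>\beta_1/2+1$. Tang and Kong (2017) and Sun and Liu (2022) studied related robust semiparametric estimators, and Yan and Yao (2026) treated discretely observed curves in mean regression. For penalized least squares in reproducing kernel spaces, Guo, Fan and Zhu (2021) gave conditions under which a less smooth nonparametric component leaves the prediction rate of the functional part unchanged. To our knowledge, the minimax rate in (1) has not been found for the case where the varying coefficients do affect it.

The closest methods come from other problems with rough nuisance functions. Robins et al. (2008) used close pairs of observations for variance estimation. Kennedy et al. (2024) found an elbow in the minimax rate for heterogeneous treatment effects. Aronow and Lopatto (2026) and Dobriban et al. (2026) combined close pairs with a correction at a coarser scale, and the former proved a matching lower bound for variance estimation.

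In this paper we determine the minimax exponent for $\beta$ in (1), under conditions C1–C7 below, for all $\beta_1>1$, $\beta_2>1/2$, $q>0$, $p\ge0$ and every smoothness $s>0$ of the error density. Neither eigenvalue separation nor orthogonality is assumed. For a Lipschitz error density, the oracle rate holds under C1–C6 as soon as

$$q>\frac12-\frac1{2(\beta_1+2\beta_2)},$$

and this threshold cannot be lowered. Below it, the exponent depends jointly on $p$ and $s$. It is approached by comparing groups of observations whose values of $U$ nearly coincide and whose values of $X$ are nearly affinely dependent.

Section 2 describes the estimator, Section 3 states the bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model

Fix $\tau\in(0,1)$. Write $W=(U,X,Z)$, $\tilde X=(1,X^\top)^\top$ and $\alpha=(\alpha_0,\dots,\alpha_p)^\top$. We observe $n$ independent copies of $(Y,W)$, where

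$$Y=\tilde X^\top\alpha(U)+\langle\beta,Z\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid W)=\tau .\tag{2}$$

Here $U\in[0,1]$ and $Z$ is a centred random element of $L^2(\mathcal I)$. Its covariance operator $\Gamma$ has eigenvalues $\lambda_j$ and a complete orthonormal system of eigenfunctions $\phi_j$. Put

$$\gamma=\beta_1+2\beta_2-1,\qquad p_k=p-(k-1)\Big(1+\frac1s\Big),\qquad \omega=\frac1s+\min_{k\ge1}\Big\{\frac kq+\frac{\max(p_k,0)}k\Big\},\tag{3}$$

$$e_1=\frac{\gamma}{2\gamma+2},\qquad e_2=\frac{q(1+s)}{2q+1},\qquad e_3=\frac{1+q\omega}{1/e_1+\omega},\qquad \mathcal R_n(e)=n^{-2e(2\beta_2-1)/\gamma}.\tag{4}$$

The oracle rate is $\mathcal R_n(e_1)$.

### 2.2 Estimation

Choose a target exponent $e$ with

$$0<e\le e_1,\qquad e<\min(e_2,e_3).\tag{5}$$

Set $a_n=n^{-e}$, $m=a_n^{-2/\gamma}$, $\mu=m^{-\beta_1}$ and $\delta=n^{-q/(2q+1)}\log n$. Let $\psi_\tau(y)=\tau-1\{y<0\}$ and $\rho_\tau(y)=y\psi_\tau(y)$. Let $K$ be a bounded, compactly supported kernel of order greater than $s$, and $K_b=K(\cdot/b)/b$.

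For powers of two $N_0<\dots<N_J$, let $\mathcal S_j$ consist of the functions $\tilde x^\top A(u)$ with $A$ polynomial of degree less than $q$ on each of $N_j$ equal cells. On a cell $I$, let $\varphi_I$ be the basis formed by multiplying the entries of $\tilde x$ by the monomials in $u$, after rescaling $I$ to $[0,1]$. The remaining tuning parameters are specified in Section 2.3. Split the sample into four equal parts, one for each step.

**Step 1.** Compute the eigenpairs $(\hat\lambda_j,\hat\phi_j)$ of the average $\hat\Gamma$ of $Z\otimes Z$, and retain those with $\hat\lambda_j\ge\mu$. Let $\mathbf z$ be the vector of retained scores $\hat\lambda_j^{-1/2}\langle Z,\hat\phi_j\rangle$. A vector $\theta$ represents the slope $\sum_j\theta_j\hat\lambda_j^{-1/2}\hat\phi_j$.

**Step 2.** Minimize the $\rho_\tau$ loss over $\tilde x^\top A(u)+\mathbf z^\top\theta$, where $\tilde x^\top A\in\mathcal S_0$ and the entries of $A$ are bounded by $2B$, with $B$ the constant of Section 3. Call the fitted vector $\tilde\theta$. If $e\le q/(2q+1)$, return it.

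**Step 3.** Refit $A$ under the same constraint with $\theta=\tilde\theta$ fixed. Call the result $\tilde\alpha$.

**Step 4.** Starting from $\tilde\theta$, perform $i_n$ rounds, each with fresh batches of $n'$ observations. In a round with current value $\theta'$, put $\hat\varepsilon=Y-\tilde X^\top\tilde\alpha(U)-\mathbf z^\top\theta'$ and $R_0=\psi_\tau(\hat\varepsilon)$.

For $j=1,\dots,J$, take a new batch. In each cell $I$ of $\mathcal S_j$, average $K_{b_j}(\hat\varepsilon)\varphi_I\varphi_I^\top$ over the first $n_j$ observations, and raise eigenvalues below $\kappa_0$ to $\kappa_0$. Call the result $\hat G_I$. Let $\hat s_I$ be the average of $\varphi_IR_{j-1}$ over the next $n_j$ observations. Define

$$d_j=\varphi_I^\top\hat G_I^{-1}\hat s_I\ \text{ on }I,\qquad R_j=R_{j-1}-K_{b_j}(\hat\varepsilon)\,d_j(W).\tag{6}$$

If a cell has too few observations, return $\tilde\theta$. Otherwise compute the score $\hat\Psi$ defined next. Replace $\theta'$ by the projection of $\theta'+\kappa_0\hat\Psi$ onto the ball of radius $\delta$ about $\tilde\theta$. The estimator $\hat\beta$ is the slope represented by the final vector.

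If $e<q$, the score $\hat\Psi$ is the average of $\mathbf zR_J$ over one further batch.

If $e\ge q$, let $k\le p+1$ attain the minimum in (3). Consider vectors $c=(c_0,\dots,c_k)$ with $c_0=-1$ and $(c_1,\dots,c_k)$ in the open probability simplex. Let $\varpi$ be a probability measure on them with a smooth, compactly supported density; it is a point mass if $k=1$. For a kernel $\Phi$ on $\mathbb R^p$ and $r,l\ge1$, put

$$\Phi_r=2^{rp}\Phi(2^r\cdot),\quad\Theta_0=\Phi_0=\Phi,\quad\Theta_r=\Phi_r-\Phi_{r-1},\quad\nabla_0=K_1,\quad\nabla_l=K_{2^{-l}}-K_{2^{1-l}}.$$

Take one observation from each of $k+1$ further batches, labelled $0,\dots,k$. Let $1_\sim$ indicate that their values of $U$ share a dyadic cell of length $h$. Summing over multi-indices $l=(l_{i'})_{i'\ne i}$, set

$$\Psi_i^L=\sum_{|l|\le L}\Big\{\psi_\tau(\hat\varepsilon_i)-\sum_{j=1}^JK_{b_j2^{|l|-L}}(\hat\varepsilon_i)\,d_j(W_i)\Big\}\prod_{i'\ne i}\nabla_{l_{i'}}(\hat\varepsilon_{i'}).$$

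Then $\hat\Psi$ is the average, over all such groups, of

$$h^{-k}1_\sim\sum_{r=0}^{\bar r}\int\Theta_r\Big(\sum_ic_iX_i\Big)\Big(\sum_ic_i\mathbf z_i\Big)\Big(\sum_ic_i\Psi_i^{L_r}\Big)\,\varpi(dc).\tag{7}$$

**Remark 1.** Undersmoothing on independent batches, as in (6), follows the idea of Newey and Robins (2018). The restriction $|l|\le L$ is the sparse product rule of Smolyak (1963).

### 2.3 Tuning parameters

Put $s'=\min(s,1)$. Choose $\nu>0$ so small that $1-\nu>1/(2q+1)$ and

$$(1-\nu)q\ge e\ \text{ if }e<q,\qquad \omega(q+1)\nu<(1/e_1+\omega)(e_3-e)\ \text{ if }e\ge q.\tag{8}$$

Next choose $J$ with $2q/J<\min(\nu s'/6,\,e_2-e)$. Let $i_n=\lceil\log^2n\rceil$, and in round $i$ take

$$n'=\Big\lfloor\frac{n}{8(J+p+2)(i_n+1-i)^2}\Big\rfloor,\qquad n_j=\Big\lfloor\frac{n'}{4BN_j}\Big\rfloor,$$

$$N_0\asymp n^{1/(2q+1)},\qquad N_j\asymp N_0^{1-j/J}n^{(1-\nu)j/J},\qquad b_j=(N_j/n)^{1/2}.$$

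When $e\ge q$, take

$$h\asymp a_n^{1/q},\qquad t_n=n^{-\nu}a_nN_J^q,\qquad2^{-k\bar r}\asymp t_n,\qquad2^{-sL_r}\asymp t_n2^{r(k-1)}.$$

The constant $\kappa_0>0$ is sufficiently small.

To define $\Phi$, fix a probability density $\Phi^+$ with $\Phi^+(0)>0$ and a smooth, compactly supported Fourier transform. Let $\Phi^0$ be a real kernel whose Fourier transform is smooth, compactly supported and equal to one near zero. Put $\Phi=\Phi^++\Phi^0-\Phi^0*\Phi^+$, so that $\hat\Phi=1$ near zero. By spreading $\Phi^0$ out sufficiently, we ensure $\|\Phi-\Phi^+\|_{L^1}\le\kappa_0$. If $p=0$, take $\Phi=\Phi^+=1$.

## 3 Asymptotic Properties

The norm of $C^a$ bounds the derivatives of order less than $a$ and the Hölder constant of the highest one, so $C^1$ means bounded and Lipschitz. Fix $p\ge0$, $q,s>0$, $\beta_1>1$, $\beta_2>1/2$ and $B>1$. We use the following conditions.

(C1) The density of $U$ lies in $[B^{-1},B]$, $E(\tilde X\tilde X^\top\mid U)\succeq B^{-1}I$, and $E(|\tilde X|^4\mid U)\le B$.

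(C2) The conditional density of $\varepsilon$ satisfies $\|f(\cdot\mid W)\|_{C^s}\le B$ and $f(0\mid W)\ge B^{-1}$.

(C3) $E\langle v,Z\rangle^4\le B\langle v,\Gamma v\rangle^2$ for all $v$.

(C4) $B^{-1}j^{-\beta_1}\le\lambda_j\le Bj^{-\beta_1}$ and $|\langle\beta,\phi_j\rangle|\le Bj^{-\beta_2}$ for all $j$.

(C5) $\|\alpha_j\|_{C^q}\le B$ for $0\le j\le p$.

(C6) $E\,\mathrm{Var}(\langle v,Z\rangle\mid U,X)\ge B^{-1}\langle v,\Gamma v\rangle$ for all $v$.

(C7) $(U,X)$ takes values in $[0,1]\times[-1,1]^p$ and has a density between $B^{-1}$ and $B$ there.

Let $\mathcal P$ be the class of laws satisfying (2) and C1–C7, and put $e^*=\min(e_1,e_2,e_3)$.

**Remark 2.** Condition C6 identifies the slope and holds whenever $E(Z\mid U,X)=0$. Condition C3 is used, for example, by Cai and Yuan (2012). No moment of $\varepsilon$ and no continuity of $f$ in $W$ is required.

**Theorem 1.** *Let $e$ satisfy (5). Suppose that C1–C6 hold and, if $e\ge q$, that C7 holds. Then, uniformly over these laws,*

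$$\|\hat\beta-\beta\|^2=O_p\{\mathcal R_n(e)\}.\tag{9}$$

*If $2q\ge\gamma>2$ and $e=e_1$, the fourth moment conditions in C1 and C3 may be weakened to $E|\tilde X|^4\le B$ and $E\langle Z,\phi_j\rangle^4\le B\lambda_j^2$.*

**Theorem 2.** *Let $B$ exceed a constant depending on $(\tau,p,q,s,\beta_1,\beta_2)$. For every $e>e^*$,*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P}\ P\{\|\check\beta-\beta\|^2\ge\mathcal R_n(e)\}\ge\tfrac12,\tag{10}$$

*where the infimum is over all estimators. The same holds with $\mathcal R_n(e)$ replaced by a sufficiently small positive multiple of $\mathcal R_n(e_1)$.*

**Remark 3.** The minimax rate over $\mathcal P$ is therefore $\mathcal R_n(e^*)n^{o(1)}$. Since $e_3$ is a weighted mean of $e_1$ and $q$, the threshold for the oracle rate is

$$q^*=\max\Big\{e_1,\ \frac{e_1}{1+s-2e_1}\Big\}.$$

For $q>q^*$, the oracle rate holds under C1–C6 with no extra factor. For $q<q^*$, every estimator loses a power of $n$.

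The last assertion of Theorem 1 covers the parameter range and moment assumptions of Ding, Zhang and Zhang (2018), with their positivity and nonsingularity conditions read uniformly in $u$.

**Remark 4.** The best group size $k+1$ grows with $p$. For $s=1$ and $q=1/4$, the minimum in (3) is attained by pairs when $p\le6$, by triples when $6\le p\le22$, and by larger groups afterwards.

**Remark 5.** All the lower bounds use a known covariate law with $(U,X)$ uniform, $E(Z\mid U,X)=0$ and $\lambda_j=j^{-\beta_1}$. For $e_1$ and $e_2$, the scores are also uncorrelated given $(U,X)$. For $e_3$ they are not, and we do not claim that $e_3$ is sharp under that additional restriction.

## 4 Conclusion

Under C1–C7, the minimax exponent for the slope in (1) is determined by $\min(e_1,e_2,e_3)$. The three terms reflect the functional inverse problem, the nonlinearity of the quantile equation, and the scarcity of close groups of observations. The estimator is designed to establish these rates and has not been studied numerically. Adaptation, and the factor $n^{o(1)}$ for $q\le q^*$, are not settled here.

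## Appendix

Constants $C$ do not depend on $n$ or on the law, and $\ell_n$ denotes a quantity of the form $C\log^Cn$. We write $\|\cdot\|_r$ for the $L^r$ norm under the law of $W$, and $\|\cdot\|_{r,I}$ for the same norm given $U\in I$. Put $f=f(0\mid W)$.

By (5), the case $e\ge q$ forces $q\le e<e_3<e_1<1/2$. We also have $\min(e_1,e_3)<2q/(2q+1)$. This is immediate for $q\ge e_1$, and for $q<e_1$ it follows from $\omega>1/q$, which gives $e_3<2/(1/e_1+1/q)$. Hence

$$\ell_n\delta^{1+s'}=o(a_n).\tag{11}$$

Finally, $m/n\le a_n^2$, $m^{\gamma+1}\le n$ and $a_n^2/\mu=m^{1-2\beta_2}=\mathcal R_n(e)$.

**Lemma A.1.** *Assume C4 and $E\langle Z,\phi_j\rangle^4\le B\lambda_j^2$. Let $\beta^\perp$ be the part of $\beta$ orthogonal to the retained eigenfunctions. With probability tending to one, $\dim\mathbf z\le Cm$ and*

$$|\theta|^2/3\le\|\mathbf z^\top\theta\|_2^2\le4|\theta|^2\ \text{ for all }\theta,\qquad\|\beta^\perp\|^2\le Cm^{1-2\beta_2},\qquad\|\langle\beta^\perp,Z\rangle\|_2\le Ca_n .$$

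*Proof.* We use an operator comparison familiar from spectral regularization (Blanchard and Mücke, 2018). Write $\Gamma_\mu=\Gamma+\mu I$. Minkowski's inequality gives $E\|\Gamma_\mu^{-1/2}Z\|^4\le Cm^2$. Thus

$$E\|\Gamma_\mu^{-1/2}(\hat\Gamma-\Gamma)\Gamma_\mu^{-1/2}\|_{HS}^2\le Cm^2/n\to0,$$

and we may assume $\Gamma_\mu/2\preceq\hat\Gamma_\mu\preceq3\Gamma_\mu/2$. As quadratic forms on the retained space, this gives $\mu/3\le\hat\Gamma/3\le\Gamma\le\Gamma_\mu\le4\hat\Gamma$. The norm comparison follows, and so does the dimension bound by the min–max principle.

Let $\hat Q$ project onto the orthogonal complement of the retained space. Then $\|\Gamma_\mu^{1/2}\hat Q\|\le2\mu^{1/2}$, so it remains to bound $\|\hat Q\beta\|$. The terms of $\beta$ with $\lambda_j<2\mu$ have total squared norm at most $Cm^{1-2\beta_2}$. Let $\beta'$ be the sum of the other terms. Expanding the inverse in $(\lambda_j-\hat\Gamma)\hat Q\phi_j=\hat Q(\Gamma-\hat\Gamma)\phi_j$ gives

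$$\hat Q\beta'=\sum_{r\ge0}(\hat\Gamma/\mu)^r\hat Q(\Gamma-\hat\Gamma)v_r,\qquad v_r=\sum_{\lambda_j\ge2\mu}\langle\beta,\phi_j\rangle\mu^r\lambda_j^{-r-1}\phi_j .$$

Here $\|\hat\Gamma\hat Q\|\le\mu$, and

$$E\|\Gamma_\mu^{-1/2}(\Gamma-\hat\Gamma)v_r\|\le C(m/n)^{1/2}\|\langle v_r,Z\rangle\|_4\le C2^{-r}(m/n)^{1/2}(\log m+m^{1+\beta_1/2-\beta_2}).$$

Therefore $\|\hat Q\beta'\|^2=O_p\{(m^{1-\beta_1}\log^2m+m^{3-2\beta_2})/n\}=o_p(m^{1-2\beta_2})$. ∎

**Lemma A.2.** *Let $Y=Q(W)+\varepsilon$, with $\varepsilon$ as in (2) and C2. Let $\hat g$ minimize the $\rho_\tau$ loss of $n$ observations over a convex set $\mathcal F\ni g_0$. Suppose that $\mathcal F$ lies in a $d$-dimensional space on which $\|g\|_4^4\le C_0n\|g\|_2^4$. Suppose also that $\|g-g_0\|_4^4\le C_0x^2$ whenever $g\in\mathcal F$ and $\|g-g_0\|_2=x$. If $x\ge C\|g_0-Q\|_2$, then*

$$P(\|\hat g-g_0\|_2\ge x)\le C\{d/(nx^2)\}^2 .$$

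*Proof.* Let $g_0+g\in\mathcal F$ with $\|g\|_2=x$, and let $F$ be the conditional distribution function of $\varepsilon$. The excess population loss over $g_0$ is

$$E\int_0^{g}\{F(y+g_0-Q\mid W)-\tau\}dy\ge C^{-1}E\min(g^2,|g|)-Bx\|g_0-Q\|_2 .$$

Since $E(g^2;\,g^2>2C_0)\le x^2/2$, this is at least $C^{-1}x^2$.

Let $\varphi$ be an orthonormal basis of the space, so that $E|\varphi|^4\le C_0nd^2$. Consider the supremum of the centred empirical excess loss over $\|g\|_2\le x$. By symmetrization and contraction (Ledoux and Talagrand, 1991), its fourth moment is at most

$$Cx^4E\Big|n^{-1}\sum_i\varsigma_i\varphi(W_i)\Big|^4\le Cx^4d^2/n^2,$$

where the $\varsigma_i$ are independent random signs. Markov's inequality and convexity finish the proof. ∎

For Lemmas A.3–A.5 we fix a round of Step 4 and condition on all earlier data. Let $\theta^*$ represent $\beta-\beta^\perp$, and put $\theta=\theta^*-\theta'$. Then $\hat\varepsilon=\varepsilon+\Delta$, where

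$$\Delta=\tilde X^\top(\alpha-\tilde\alpha)(U)+\mathbf z^\top\theta+\langle\beta^\perp,Z\rangle .$$

We assume the conclusions of Lemma A.1 and $\|\Delta\|_4\le C\delta$. We also regard each batch in (6) as extended to an infinite sequence. By Chernoff's bound, this changes the estimator with probability $o(1)$, and it makes the observations used in different cells independent.

Put $f^\circ=f(-\Delta\mid W)$ and $\bar R_j=E(R_j\mid W)$, where the expectation also averages over the batches. For $b\le1$, C2 gives

$$\begin{gathered}|\bar R_0|\le B|\Delta|,\qquad|\bar R_0-f\Delta|\le C|\Delta|^{1+s'},\qquad|f^\circ-f|\le C|\Delta|^{s'},\\ |E\{K_b(\hat\varepsilon)\mid W\}-f^\circ|\le Cb^s,\qquad E\{K_b(\hat\varepsilon)^2\mid W\}\le C/b .\end{gathered}\tag{12}$$

Let $\Pi_j$ be the projection onto $\mathcal S_j$ for the inner product $E(fgg')$. Put $\bar d_j=Ed_j$, $D_j=\sum_{i\le j}\bar d_i$ and $x_j=N_j^{-q}+a_n+|\theta|$.

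**Lemma A.3.** *There are functions $\sigma_j$ such that:*

*(a) $E\,d_j(w)^2\le C|\tilde x|^2\sigma_j^2(u)$ and $\|\sigma_j^2\|_2\le Cb_j$.*

*(b) $\mathrm{Var}\int g\,d_j\,dP\le C\|g\|_4^2/n'$ for every fixed $g$.*

*(c) $\|\bar d_j\|_4\le C\delta$, and*

$$\|D_J-\Pi_J\Delta\|_2+\|\bar R_J-f(\Delta-D_J)\|_2+\sum_jb_j^s\|\bar d_j\|_2\le C(a_n+N_J^{-q})+o(1)|\theta| .$$

*Proof.* (a) Take $\sigma_j^2=E|\hat s_I|^2$ on each cell $I$ of $\mathcal S_j$. The first inequality is then clear. By C1 and (12),

$$\sigma_j^2\le CE\Big\{\Delta^2+\sum_{i<j}\sigma_i^2+n_j^{-1}\Big(1+\sum_{i<j}\sigma_i^2/b_i\Big)\,\Big|\,U\in I\Big\}.$$

Since $\delta^2\le1/n_1$ and $n_ib_i\ge n^{\nu/3}$, induction gives $\|\sigma_j^2\|_2\le C/n_j\le Cb_j$.

(b) Define $\mathcal T_jg=\varphi_I^\top E(\hat G_I^{-1})E(\varphi_Ig\mid U\in I)$ on $I$. This operator is self-adjoint and bounded on $L^2$ and $L^4$. With $f_i=E\{K_{b_i}(\hat\varepsilon)\mid W\}$, we have

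$$d_j=\mathcal T_j\Big(\bar R_0-\sum_{i<j}f_id_i\Big)+\tilde d_j .\tag{13}$$

Given the earlier batches, $\tilde d_j$ is centred and independent across cells. Hence

$$\mathrm{Var}\int g\tilde d_j\,dP\le CN_j^{-1}E(g^2\sigma_j^2)\le C\|g\|_4^2/n'.$$

By (13), $d_j-\bar d_j$ is a sum of images of $\tilde d_1,\dots,\tilde d_j$ under fixed operators whose adjoints are bounded on $L^4$. This proves (b).

(c) We have $\bar d_j=\mathcal T_j\bar R_{j-1}$ and $\bar R_j=\bar R_{j-1}-f_j\bar d_j$, so both are $O(\delta)$ in $L^4$. Put $\iota=n^{-\nu s'/6}$ and $G_I=E(f\varphi_I\varphi_I^\top\mid U\in I)$. Raising eigenvalues is a Frobenius projection onto a convex set containing $G_I$. Thus (12) gives

$$\|E\hat G_I^{-1}-G_I^{-1}\|\le C\{b_j^s+(n_jb_j)^{-1/2}+\|\Delta\|_{4,I}^{s'}\}\le C(\iota+\|\Delta\|_{4,I}^{s'}).$$

Write $\mathcal E_j=\bar R_j/f-\Delta+D_j$. Since $\Pi_jD_{j-1}=D_{j-1}$, (11), (12) and Hölder's inequality give

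$$\|\mathcal E_j\|_2\le Ca_n+C\sum_{i\le j}b_i^s\|\bar d_i\|_2,\qquad\|D_j-\Pi_j\Delta\|_2\le C(\|\mathcal E_{j-1}\|_2+\iota\|\bar R_{j-1}\|_2+a_n).\tag{14}$$

Let $\Lambda=n^{2q/J}$ and $y=a_n+N_J^{-q}+\Lambda\iota|\theta|$, and note that $\Lambda\iota\to0$. The function $(N/n)^{s/2}N^{-q}$ is monotone in $N$. It has order $n^{-e_2}$ at $N_0$ and order $n^{-\nu s/2}N_J^{-q}$ at $N_J$. Therefore $\Lambda b_j^sx_j\le Cy$.

We claim that $\|\bar R_{j-1}\|_2\le C\Lambda x_j$. This holds for $j=1$ because $\delta\le C\Lambda x_1$. If it holds up to $j$, then (14) gives

$$\|\mathcal E_j\|_2+\sum_{i\le j}b_i^s\|\bar d_i\|_2\le Cy,\qquad\|D_j-\Pi_j\Delta\|_2\le C(y+\Lambda\iota x_j).$$

Also $\|\Delta-\Pi_j\Delta\|_2\le Cx_j$ by C5. So $\|\bar R_j\|_2\le Cx_j\le C\Lambda x_{j+1}$ for $j<J$, which proves the claim. The last display at $j=J$ proves (c). ∎

When $e\ge q$, write

$$[\Theta;G]=h^{-k}\int E\Big\{1_\sim\Theta\Big(\sum_ic_iX_i\Big)G\Big\}\varpi(dc),\qquad\|g\|_*^2=\sum_IP(U\in I)\|g\|_{4,I}^2,$$

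where the sum is over cells of length $h$. Note that $\|g\|_2\le\|g\|_*\le\|g\|_4$. Integrating first over an observation other than the $i$th and using C7, we obtain

$$[\,|\Theta|;g(W_i)]\le C\|\Theta\|_{L^1}Eg\qquad(g\ge0).\tag{15}$$

The next lemma rests on the classical smoothing property of the Radon transform (Natterer, 1986).

**Lemma A.4.** *Let $p\ge1$, let $\hat\Xi$ be smooth with compact support in $\mathbb R^p\setminus\{0\}$, and put $\Xi_r=2^{rp}\Xi(2^r\cdot)$. For any indices $a,b$, possibly equal,*

$$\Big|\Big[\Xi_r;\,g(W_a)g'(W_b)\prod_ig_i(W_i)\Big]\Big|\le C2^{-r(k-1)}\|g\|_*\|g'\|_*\prod_i\|g_i\|_\infty .$$

*The bound also holds with an additional fixed polynomial factor in $c$.*

*Proof.* Condition on the cell and on the $X_i$, and absorb the densities of the $X_i$ into the factors. By the Cauchy–Schwarz inequality over cells, it suffices to prove

$$\Big|\iint\Xi_r\Big(\sum_ic_ix_i\Big)\prod_iG_i(x_i)\,dx\,\varpi(dc)\Big|\le C2^{-r(k-1)}\|G_a\|_{L^2}\|G_b\|_{L^2}\prod_{i\ne a,b}\|G_i\|_\infty$$

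for functions on the cube and distinct $a,b$.

Apply Fourier inversion to $\Xi_r$ and write the frequency as $-2^r\varrho v$ with $|v|=1$. Substitute $y=\varrho c$, which lies in the $k$-dimensional space $\mathcal H=\{\sum_iy_i=0\}$. The integral becomes

$$2^{rp}\int_{|v|=1}\int_{\mathcal H}A_v(y)\prod_i\chi_0(y_i)\hat G_i(2^ry_iv)\,dy\,dv .$$

Here $A_v$ is smooth uniformly in $v$ and supported where $C^{-1}\le|y_i|\le C$ for all $i$. The smooth cutoff $\chi_0$ equals one on that range and has compact support away from zero.

Expand $A_v$ in its Fourier integral on $\mathcal H$, which has bounded total mass. Define $h_i$ on $\mathbb R$ by $\hat h_i(y)=\chi_0(2^{-r}y)\hat G_i(yv)$. Each resulting inner integral is a constant times $2^{-rk}$ times the integral over $\mathbb R$ of a product of translates of the $h_i$.

The function $h_i$ is a one-dimensional marginal of $G_i$ convolved with a kernel of bounded $L^1$ norm, so $\|h_i\|_\infty\le C\|G_i\|_\infty$. Plancherel's identity and polar coordinates give

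$$\int\|h_i\|_{L^2}^2\,dv\le C2^{-r(p-1)}\|G_i\|_{L^2}^2 .$$

Use this for $i=a,b$, and the uniform bound for the other indices. The resulting power of two is $rp-rk-r(p-1)=-r(k-1)$. ∎

**Lemma A.5.** *There is a symmetric matrix $\Omega$, with eigenvalues between positive constants not depending on $\kappa_0$, such that*

$$E|\hat\Psi-\Omega\theta|\le Ca_n(n/n')^{1/2}+o(1)|\theta| .$$

*Proof.* By C3 and Lemma A.1, $\|v^\top\mathbf z\|_4\le C|v|$ and $\||\mathbf z|^2\|_2\le Cm$.

*Case $e<q$.* Here $N_J^{-q}\le Ca_n$. Put $\Omega=E\{f(\mathbf z-\Pi_J\mathbf z)(\mathbf z-\Pi_J\mathbf z)^\top\}$, whose eigenvalues are bounded as required by C2 and C6. Lemma A.3(c) gives $|E\hat\Psi-\Omega\theta|\le Ca_n+o(1)|\theta|$. By Lemma A.3(a), the final batch contributes total variance at most $E(|\mathbf z|^2R_J^2)/n'\le Cm/n'$. By Lemma A.3(b), applied to each coordinate, the earlier batches also contribute at most $Cm/n'$.

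*Case $e\ge q$: the mean.* Put $g=\Delta-D_J$. Since $q<1$, the fitted coefficients are piecewise constant. Freezing $\alpha$ on cells of length $h$ gives

$$g=\tilde X^\top A(U)+\mathbf z^\top\theta+g',\qquad\|g'\|_4\le Ca_n,\qquad\|A\|_2\le Cx_J,\tag{16}$$

with $A$ constant on those cells. As $X$ is bounded, Lemma A.3(c) yields $\|g\|_*+\sum_jb_j^s\|\bar d_j\|_*\le Cx_J$. Also $\ell_nt_nx_J\le a_n+o(1)|\theta|$.

Let $\bar\nabla_l=E\{\nabla_l(\hat\varepsilon)\mid W\}$. Then $|\bar\nabla_l|\le C2^{-ls}$ and $\sum_l\bar\nabla_l=f^\circ$. By (12), the mean of $\Psi_i^L$ given $W_0,\dots,W_k$ is

$$g(W_i)\prod_{i'}f^\circ(W_{i'})+O(|\Delta(W_i)|^{1+s'})+\sum_l\mathcal E_l(W_i)\prod_{i'\ne i}\bar\nabla_{l_{i'}}(W_{i'}).\tag{17}$$

Here $\mathcal E_l=-f^\circ g$ for $|l|>L$, and $|\mathcal E_l|\le C2^{(|l|-L)s}\sum_jb_j^s|\bar d_j|$ for $|l|\le L$.

We bound the contributions to $v^\top E\hat\Psi$ for a unit vector $v$. The second term of (17) contributes $o(a_n)$, by (11) and (15). For the third, use Lemma A.4 when $r\ge1$ and (15) when $r=0$. Its contribution is at most

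$$\ell_n\sum_{r\le\bar r}2^{-r(k-1)}2^{-sL_r}x_J\le\ell_nt_nx_J .$$

The first term of (17) does not depend on $L$, so the sum over $r$ telescopes. Replacing $f^\circ$ by $f$ costs $O(\delta^{1+s'})$. With $\mathbf z_c=\sum_ic_i\mathbf z_i$, what remains is

$$\Big[\Phi_{\bar r};\ \mathbf z_c\sum_ic_ig(W_i)\prod_{i'}f(W_{i'})\Big].$$

Insert (16). The term $g'$ contributes $O(a_n)$, and the intercept of $A$ cancels because $\sum_ic_i=0$. The other entries of $A$ multiply $\sum_ic_iX_i$. The Fourier transform of $y\Phi(y)$ vanishes near zero, so Lemma A.4 bounds their contribution by $C2^{-\bar r}2^{-\bar r(k-1)}x_J\le Ct_nx_J$. The term in $\theta$ is $\Omega\theta$, where

$$\Omega=\Big[\Phi_{\bar r};\ \mathbf z_c\mathbf z_c^\top\prod_if(W_i)\Big].$$

By (15), $\|\Omega\|\le C$, and replacing $\Phi$ by $\Phi^+$ changes $\Omega$ by $O(\kappa_0)$. Given all $(U_i,X_i)$, the second moment of $v^\top\mathbf z_c$ is at least $c_1^2\,\mathrm{Var}(v^\top\mathbf z_1\mid U_1,X_1)$. Moreover, $\int_{[-1,1]^p}\Phi^+_{\bar r}(y-x_0)dx_0\ge C^{-1}$ for $y$ in the cube. Conditions C6 and C7 now give the lower bound on $\Omega$.

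*Case $e\ge q$: the variance.* The mean of $\hat\Psi$ given the $d_j$ is affine in them. By (15) and Hölder's inequality, each coordinate has coefficient functions of $L^4$ norm at most $\ell_n$. Lemma A.3(b) bounds its total variance by $\ell_nm/n$, which is $o(a_n^2)$ because $e<e_1$.

For the conditional variance, (12) and Lemma A.3(a) give

$$E\{(\Psi_i^L)^2\mid W_0,\dots,W_k\}\le\ell_n2^LV(U_i),\qquad V=1+\sum_j\sigma_j^2/b_j,\qquad\|V\|_2\le C .$$

Put $\bar\Theta_r=\int|\Theta_r(\sum_ic_ix_i)|\varpi(dc)$. With any one $x_i$ fixed, integration over the others in the cube gives

$$\int\Big|\Theta_r\Big(\sum_jc_jx_j\Big)\Theta_r\Big(\sum_jc_j'x_j\Big)\Big|\le C\min(2^{rp},|c-c'|^{-p}).$$

For the second bound, change variables in two of the free $x_j$. Such a pair with determinant at least $C^{-1}|c-c'|$ exists because $|c\wedge c'|\ge|c-c'|$ and deleting a coordinate is an isomorphism of $\mathcal H$. Since $k-1\le p$, the corresponding integral of $\bar\Theta_r^2$ is at most $\ell_n2^{r(p+1-k)}$.

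Let $G_r$ be the $r$th term of (7). Hoeffding's decomposition bounds the expected conditional variance of its average by

$$\sum_{\emptyset\ne T\subset\{0,\dots,k\}}(n')^{-|T|}E\big|E(G_r\mid d_1,\dots,d_J,\text{ observations in }T)\big|^2 .$$

For proper $T$, we have $E(h^{-k}1_\sim\bar\Theta_r\mid W_i,\,i\in T)\le Ch^{1-|T|}$. The Cauchy–Schwarz inequality and (15) then bound the term by $\ell_n(m/n)(nh)^{1-|T|}2^{L_r}$. For the full set, the term is at most $\ell_n(m/n)(nh)^{-k}2^{r(p+1-k)}2^{L_r}$.

Now $C^{-1}t_n^{1/q}\le nh\le C$ and $2^{r(p+1-k)}2^{L_r}\le Ct_n^{-1/s}2^{rp_k}$. So the expected conditional variance of $\hat\Psi$ is at most

$$\ell_n\frac mn\,t_n^{-\omega}\le\ell_na_n^2\,n^{(1/e_1+\omega)(e-e_3)+\omega(q+1)\nu}=o(a_n^2),$$

by (8). ∎

**Proof of Theorem 1.** By Lemma A.1, it suffices to estimate $\theta^*$ with error $O_p(a_n)$.

For $g=\tilde X^\top A+\mathbf z^\top\theta$ in the space of Step 2, C1 and C6 give $\|A\|_2+|\theta|\le C\|g\|_2$. Moreover,

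$$\|g\|_4^4\le C(\|A\|_\infty^2\|A\|_2^2+|\theta|^4),\qquad\|A\|_\infty^2\le CN_0\|A\|_2^2 .$$

The constraint on $A$ therefore makes Lemma A.2 applicable for $x\le1$. Take $g_0$ to be $\mathbf z^\top\theta^*$ plus the piecewise Taylor approximation of $\tilde X^\top\alpha$. We obtain

$$|\tilde\theta-\theta^*|=O_p(a_n+n^{-q/(2q+1)}).\tag{18}$$

This proves (9) when $e\le q/(2q+1)$.

In the last assertion of the theorem, $e_1\le q/(2q+1)$ and $N_0\le Cm$. The weaker moments and the bound $E\|\Gamma_\mu^{-1/2}Z\|^4\le Cm^2$ give $\|g\|_4^4\le Cm^2\|g\|_2^4$. Since $m^2a_n^2=m^{2-\gamma}\to0$, Lemma A.2 still applies for $x$ of order $a_n$, and (18) holds.

Now let $e>q/(2q+1)$. Step 3 separates over cells, and with probability tending to one each cell has at least $C^{-1}n/N_0$ observations. Condition on the counts, apply Lemma A.2 in each cell, and integrate its tail bound over the bounded range of $x$. This gives

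$$E\|\tilde X^\top(\tilde\alpha-\alpha)\|_{4,I}^4\le Cn^{-4q/(2q+1)}\log n+C\|\langle\beta,Z\rangle-\mathbf z^\top\tilde\theta\|_{4,I}^4 .$$

Average over the cells and use C3 and (18). With probability tending to one, $|\tilde\theta-\theta^*|\le\delta$ and $\|\Delta\|_4\le C\delta$ for every $\theta'$ in the ball of Step 4.

Work on this event, and let $u_i$ be the expected error after round $i$. Projection onto the ball does not increase the distance to $\theta^*$. For small $\kappa_0$, Lemma A.5 therefore gives

$$u_i\le(1-C^{-1})u_{i-1}+Ca_n(i_n+1-i).$$

Hence $u_{i_n}\le Ca_n$, which proves (9). ∎

Two more lemmas are needed for the lower bound $e_3$. Cardinal interpolation in sparsely occupied cells, its representation cost, and the absorption of signed corrections into a prior are ideas of Aronow and Lopatto (2026). Here the covariate law stays fixed, and a mixing weight in the error density plays the role of their design density.

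Let $q<1$ and fix an integer $M$. Consider a cell of length $H\le1/n$, rescaled to $[0,1]$. A point is $w=(u,x,S)$, where $x\in[-1,1]^p$, $S\in\{0,\pm1\}$, and $S=0$ unless $u\in[1/4,3/4)$. Let $\chi$ be smooth, supported in $(0,1)$, with values in $[0,1]$, and equal to one on $[1/4,3/4]$. Take $t\in(1/n,1)$ with $t^{1/q}$ a power of $1/2$, and an integer $L$ with $2^{-Ls}\asymp t$.

Let $\mathcal A$ be the set of functions $\tilde x^\top a(u)$ with $\|a\|_{C^q}\le1$ and $a(0)=a(1)=0$. A function of $(w_0,\dots,w_r)$ has *cost* at most $A$ if it is an integral of products $\prod_ig_i(w_i)$, with $|g_i|\le1$, against a signed measure of total variation at most $A$. For a function with an additional argument $w$, each product also has a factor $A_0(w)$ with $A_0\in\mathcal A$. Cost is subadditive and submultiplicative. Allowing complex factors changes it only by a constant.

Let $\mathsf d_j$ be the distance from $x_j$ to the affine hull of $x_0,\dots,x_{j-1}$. Choose a smooth $\varphi\ge0$, compactly supported in $(0,\infty)$, with $\sum_{i\ge0}\varphi(2^iy)=1$ for $0<y\le2\sqrt p$.

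**Lemma A.6.** *For $k\le p$ and $0<\eta_j\le1$, the function $G=\prod_{j\le k}\varphi(\mathsf d_j/\eta_j)$ has cost at most $C\prod_j\eta_j^{1-j}$. Where $G\ne0$, there is an affine function equal to one at $x_0$ and zero at $x_1,\dots,x_k$. Its coefficients, multiplied by $G$, have cost at most $C\prod_j\eta_j^{-j}$.*

*Proof.* Let $\mathsf X$ have columns $x_j-x_0$. For an upper triangular matrix $\mathsf R$ with diagonal $\eta_1,\dots,\eta_k$, let $V=\mathsf X\mathsf R^{-1}$. Write its columns as $v_j=\sum_{i<j}c_{ij}v_i+v_j^\perp$, with $v_j^\perp$ orthogonal to the earlier columns. Then $|v_j^\perp|=\mathsf d_j/\eta_j$.

For a smooth, compactly supported probability density $\varphi_0$, put

$$F(V)=\prod_j\varphi(|v_j^\perp|)\prod_{i<j}\varphi_0(c_{ij}).$$

This function is smooth and has compact support among the matrices of full rank. Given the earlier columns of $\mathsf R$, each $c_{ij}$ is a constant minus $\mathsf R_{ij}/\eta_j$. Integrating the off-diagonal entries, last column first, gives

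$$G=\prod_j\eta_j^{1-j}\int F(\mathsf X\mathsf R^{-1})\,d\mathsf R .$$

The integrand vanishes unless $\mathsf R$ lies in a fixed bounded set. For fixed $\mathsf R$, Fourier inversion writes it as a mixture, of bounded mass, of products of exponentials in the separate $x_j$. This proves the first bound.

For the second, use the function $1-v^\top(x-x_0)$ with

$$v=\mathsf X(\mathsf X^\top\mathsf X)^{-1}\mathbf 1=V(V^\top V)^{-1}\mathsf R^{-\top}\mathbf 1 .$$

Apply the same argument to $F(V)V(V^\top V)^{-1}$, and use $\|\mathsf R^{-1}\|\le C\prod_j\eta_j^{-1}$. ∎

A *mark* is a quadruple $(g,A,\zeta,l)$ with $l\in\{0,\dots,L\}$ and functions of $w$ satisfying

$$1-\frac1{2M}\le g\le1,\qquad A\in\kappa_1H^q\mathcal A,\qquad|\zeta|\le\kappa_12^{-ls}.$$

Here $\kappa_1>0$ is a small constant depending on $M$.

**Lemma A.7.** *There is a signed measure $\mathsf m$ on marks, of total mass zero and total variation at most $\ell_n/(tH^q)$, with the following properties.*

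*(a) For any set of at most $M$ points and any numbers $F_i,F_i',F_{il}$,*

$$\begin{aligned}&\int\prod_ig(w_i)\big\{F_i+\zeta(w_i)F_{il}+(1+\zeta(w_i))A(w_i)F_i'\big\}\,d\mathsf m\\&\qquad=-\sum_iS_i\Big\{F_i'\prod_{j\ne i}F_j+\sum_l\mathsf B_{il}F_{il}\sum_{j\ne i}\chi(u_j)F_j'\prod_{j'\ne i,j}F_{j'}\Big\}.\end{aligned}\tag{19}$$

*The weights $\mathsf B_{il}\ge0$ depend only on the points, and $\sum_l\mathsf B_{il}\le1$.*

*(b) Fix $w_0$. Let each of at most $n$ independent points fall in the cell with probability $H$, with $(u,x)$ uniform there. Then $E\sum_l2^{-l}\max\mathsf B_{0l}\le\ell_nt^\omega$, where the maximum is over sets of at most $M$ points of the cell that contain $w_0$.*

*Proof. A partition of unity.* Consider $w_0,\dots,w_r$ with $r<M$. Let $\mathsf r_j$ be the least dyadic length in $[t^{1/q},1]$ at which $u_j$ and $u_0$ lie in equal or adjacent dyadic intervals.

The indicator that two points share a dyadic interval has cost at most one, as is seen by giving the intervals independent random signs. Adjacency is treated by shifting the signs. So the indicator of specified values of all the $\mathsf r_j$ has bounded cost. Split the constant one according to these values. Relabel so that $\mathsf r_1\le\mathsf r_2\le\cdots$, and put $\mathsf r_{r+1}=1$.

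Let $k_0\le p$ be the largest $k$ with $p_k>0$, or zero if there is none. Starting from $k=0$, refine each piece as follows, where $\mathsf T_k=\prod_{j\le k}\eta_j^j$.

1. If $\mathsf r_{k+1}^q\mathsf T_k>t$, stop and call the piece *good*.
2. Otherwise, if $\mathsf T_k\le t$ or $k=k_0$, stop and call it *bad*.
3. Otherwise $\mathsf r_{k+1}<1$, so point $k+1$ exists. Split the piece by the factors $\varphi(\mathsf d_{k+1}/\eta_{k+1})$ with $\eta_{k+1}=1,\frac12,\dots$. At the first value for which $\mathsf T_{k+1}\le t$, end this splitting by using one minus the sum of the preceding factors. Continue with $k+1$ on each new piece.

This produces at most $\ell_n$ nonnegative pieces with sum one. On each, $\mathsf T_k\ge C^{-1}t$ and $\mathsf d_j\le C\eta_j$ for $j\le k$.

*Good pieces.* Suppose $S_0\ne0$. Take the trapezoid in $u$ that equals one on the dyadic interval of length $\mathsf r_{k+1}/4$ containing $u_0$ and falls to zero across its two neighbours. It vanishes at $u_{k+1},\dots,u_r$, because $\mathsf r_{k+1}>t^{1/q}$. Random signs show that its product with $S_0$ has cost at most $C\mathsf r_{k+1}^{-q}$.

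Multiply this product by the piece and by the affine function of Lemma A.6. The resulting function of $w$ equals $S_0$ times the piece at $w_0$ and vanishes at all the other points. Its cost is at most $C/(\mathsf r_{k+1}^q\mathsf T_k)\le C/t$.

*Bad pieces.* Assign a level $l\in\{0,\dots,L\}$ with $2^{-ls}\asymp t\prod_j\eta_j^{1-j}$. This is possible because the right side lies in $[t,C]$. By Lemma A.6, $S_0$ times the piece has cost at most $\ell_n2^{-ls}/t$.

*The measure.* For each product $A_0\prod_ig_i$ in the representation for a good piece, consider the marks

$$g=\xi+\sum_{i=0}^r\xi_ig_i,\qquad\zeta=0,\qquad A=\xi'H^qA_0,\qquad l=0 .$$

For each product $\prod_ig_i$ in the representation for a bad piece of level $l$, consider

$$g=\xi+\sum_{i=1}^r\xi_ig_i,\qquad g\zeta=\xi_02^{-ls}g_0,\qquad A=\xi'H^q\chi .$$

These are admissible when $(\xi,\xi_0,\dots,\xi_r,\xi')$ lies in a small fixed box about $(1-1/(4M),0,\dots,0)$.

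On these marks, the integrand of (19) is a polynomial of degree at most $2M$. By polynomial interpolation, its coefficient of $\xi_0\cdots\xi_r\xi'$ is a fixed finite linear combination of its values in the box. This combination defines a signed measure on marks. Multiply it by $-H^{-q}/r!$ in the good case and by $-2^{ls}H^{-q}/r!$ in the bad case. Integrate over the representations, and sum over the pieces and over $r<M$. The resulting measure $\mathsf m$ has mass zero and the stated total variation.

The integrand is homogeneous in $(\xi,\xi_0,\dots,\xi_r)$, with degree equal to the number of points. So only the term for which $r+1$ is that number survives. It sums over all ways of labelling the points, including the choice of the point $i$ that plays the role of $w_0$.

A good piece contributes its weight times $-S_iF_i'\prod_{j\ne i}F_j$. A bad piece contributes the same expression, since $\chi(u_i)=1$ when $S_i\ne0$, together with the term containing $F_{il}$. The weights sum to one. Thus (19) holds, where $\mathsf B_{il}$ is the total weight of the bad pieces of level $l$, averaged over the labellings of the other points.

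*Proof of (b).* A given bad piece can be nonzero only if there are points with $|u_j-u_0|\le2\mathsf r_j$ and $\mathsf d_j\le C\eta_j$ for $j\le k$. If $\mathsf r_{k+1}<1$, another point must also lie within $2\mathsf r_{k+1}$ of $u_0$. Since $nH\le1$, the probability of this event times $2^{-l}$ is at most

$$C2^{-l}\prod_{j\le k+1}\mathsf r_j\prod_{j\le k}\eta_j^{p+1-j}\le Ct^{1/s}\prod_{j\le k+1}\mathsf r_j\prod_{j\le k}\eta_j^{p_j}.\tag{20}$$

Put $y_j=\eta_j^j$ for $j\le k$ and $y_{k+1}=t/\mathsf T_k$. Then $y_j\le C$ and $\prod_jy_j=t$. The piece was not good at any stage, so $\mathsf r_i^q\le\prod_{j\ge i}y_j$ for $i\le k+1$. Thus (20) is at most

$$Ct^{1/s}\,y_{k+1}^{(k+1)/q}\prod_{j\le k}y_j^{\,j/q+p_j/j}.$$

For $j\le k$, the exponent is at least $\omega-1/s$ by (3). If $k=k_0$, then $p_{k+1}\le0$ and the same holds for $j=k+1$. Otherwise $y_{k+1}\asymp1$. In both cases the product is at most $Ct^\omega$. Summing over the pieces proves (b). ∎

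**Proof of Theorem 2.** Fix a small $\kappa>0$ and an integer $M>2/\kappa$. The integers $m$ and $N$ are chosen separately for each of the three bounds.

*Covariates and slopes.* Let $(U,X)$ be uniform. Divide $[0,1]$ into $N$ cells of length $H$, and let $\mathcal M$ be the union of their middle halves. With independent random signs $\varsigma,\varsigma_1,\varsigma_2,\dots$, Design I is

$$Z=\sqrt2\,1\{U\in\mathcal M\}\sum_jj^{-\beta_1/2}\varsigma_j\phi_j .$$

Design II replaces $\varsigma_j$, for $m<j\le2m$, by $\varsigma r_j(U)$. The signs $r_j$ are constant on cells, and are uniform and four-wise independent under the law of $U$. They exist whenever $N\ge4m^2$ is a power of two (Alon, Babai and Itai, 1986). Both designs have $\lambda_j=j^{-\beta_1}$ and $E(Z\mid U,X)=0$, and satisfy C1, C3, C6 and C7.

For $\sigma\in\{\pm1\}^m$, put

$$\beta_\sigma=\sum_{m<j\le2m}\sigma_jj^{-\beta_2}\phi_j,\qquad\bar\vartheta=m^{-\gamma/2}\log n .$$

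By Hoeffding's inequality and greedy selection, any half of the cube $\{\pm1\}^m$ contains a set $\Sigma$ of at least $\frac12\exp(m/8)$ points with pairwise Hamming distances above $m/4$. The corresponding slopes have squared distances at least $C^{-1}m^{1-2\beta_2}$.

We use Fano's inequality in the following form (Tsybakov, 2009). If the laws indexed by $\Sigma$ all have Kullback–Leibler divergence at most $\mathsf K$ from a single law, then every test has average error at least $1-(\mathsf K+\log2)/\log|\Sigma|$.

*The bound $e_1$.* Use Design I, $\alpha=0$, normal errors with $\tau$th quantile zero, and $m\asymp n^{1/(\gamma+1)}$. Take the slopes to be a small constant multiple of $\beta_\sigma$. The divergences from the law with zero slope are then at most $m/32$. Fano's inequality gives the last assertion of the theorem.

*Error densities.* For the other two bounds, fix a small $f_*>0$ and smooth, compactly supported functions as follows.

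- $\mathsf f_0$ and $\mathsf f_3$ are probability densities with mass $\tau$ on $(-\infty,0]$. On $[-2,2]$, $\mathsf f_0=f_*$ and $\mathsf f_3=0$.
- $\mathsf f_1$ is supported in $1\le|y|\le2$. It has integral $-f_*$ on the negative half-line and $f_*$ on the positive one.
- $\mathsf f_2$ is even, is supported in $[-1,1]$, has integral zero, and equals $f_*$ on $[-\frac12,\frac12]$.

*The bound $e_2$.* We use moment matching in the manner of Lepski, Nemirovski and Spokoiny (1999). Take Design I, one fixed $\sigma$, $N\asymp n^{(1+\kappa)/(2q+1)}$ and $\delta_0=H^q/\log n$. Choose $m$ so that $\bar\vartheta\asymp n^{-\kappa}H^{q(1+s)}$.

Write $\vartheta=\langle\beta_\sigma,Z\rangle$. By Hoeffding's inequality, the sample contains a point with $|\vartheta|>\bar\vartheta$ with probability $o(1)$. At such covariate values, use normal errors.

Let $\Upsilon$ be smooth and compactly supported. Let it equal one within $1/4$ of each odd integer in $[0,M+1]$, and zero within $1/4$ of each even one. Give each cell $I$ a label $V_I\in\{0,\dots,M+1\}$, and let $\chi_I$ be $\chi$ rescaled to $I$. Let the conditional density of $Y$ be

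$$\mathsf f_0(y)+\delta_0V_I\chi_I(u)\mathsf f_1(y)-f_*\delta_0^{-1}\vartheta\,\Upsilon'(y/\delta_0).$$

The perturbation tends to zero in $C^s$. For $|y|\le1$, the distribution function is

$$\tau+f_*\{y-\delta_0V_I\chi_I(u)-\vartheta\Upsilon(y/\delta_0)\}.$$

Recall that $\vartheta=0$ off $\mathcal M$. The model therefore holds with $\alpha_0=\delta_0\sum_IV_I\chi_I$ and the other coefficients zero. The slope is zero if all labels are even, and is $\beta_\sigma$ if all are odd. All these laws belong to $\mathcal P$.

Draw the labels independently with weights proportional to $\binom{M+1}{V}$, restricted to even values or to odd values. These two priors have the same first $M$ moments. Given the covariates, the likelihood ratios of labels $V$ and $V'$ against label zero in one cell have inner product $\prod_i(1+VV'\delta_0^2v_i)$, where $0\le v_i\le C$.

With probability tending to one, every cell has at most $2nH$ points. The squared total variation distance between the two mixtures in a cell is then at most

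$$C\sum_{r>M}(CnH\delta_0^2)^r/r!\le Cn^{-\kappa(M+1)}.$$

The distances summed over all cells tend to zero. Since $\|\beta_\sigma\|^2\asymp m^{1-2\beta_2}$ and $m^{-\gamma/2}=n^{-e_2-O(\kappa)}$, this proves (10) for $e>e_2$.

*The bound $e_3$.* It remains to treat $e_3<\min(e_1,e_2)$. In this case $q<e_3<q(1+s)$ and $q<1/2$. Use Design II with

$$N\asymp n^{1+\kappa},\qquad t\asymp n^{q-e_3},\qquad\bar\vartheta\asymp n^{-2\kappa}tH^q .$$

For small $\kappa$, we have $4m^2\le N$ and $H^q=o(2^{-L})$.

Put $S=\varsigma1\{U\in\mathcal M\}$, which is a function of $W$. On a cell $I$, we have $\langle\beta_\sigma,Z\rangle=S\vartheta_I(\sigma)$ for a constant $\vartheta_I(\sigma)$. By Hoeffding's inequality, at least half of the vectors $\sigma$ satisfy $\max_I|\vartheta_I(\sigma)|\le\bar\vartheta$. Choose $\Sigma$ among them.

In a cell with $\vartheta_I=\vartheta$, draw a Poisson process of marks with intensity $\bar\vartheta|\mathsf m|+\vartheta\mathsf m$, independently across cells. Its total mass does not depend on $\vartheta$ and is at most $n^{-\kappa}$. Taking sums and products over the marks, define

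$$\pi=\tfrac12\prod g,\qquad Q=\vartheta S+\sum A,\qquad\varrho_l=\prod_{\text{level}\le l}(1+\zeta),\qquad\varrho_{-1}=1 .$$

Let the conditional density of $Y$ be $(1-\pi)\mathsf f_3+\pi\mathsf P$, where

$$\mathsf P(y)=\mathsf f_0(y)+\sum_{l=0}^L(\varrho_l-\varrho_{l-1})\mathsf f_2(2^ly)+\varrho_LQ\,\mathsf f_1(y).$$

The prior is this process conditioned to have at most $M$ marks. For small $\kappa_1$, we then have $\frac14\le\pi\le\frac12$, $\varrho_L\ge\frac12$, $\mathsf P\ge\mathsf f_0/2$ and $\|\mathsf P-\mathsf f_0\|_{C^s}\le1$. For $|y|\le2^{-L-1}$, the distribution function is $\tau+\pi f_*\varrho_L(y-Q)$. Since $|Q|\le CH^q$, the conditional quantile is $Q$. The coefficients of $\sum A$ vanish at the ends of the cells and join into functions satisfying C5. So the prior is supported on laws in $\mathcal P$ with slope $\beta_\sigma$.

Condition on the covariates and consider a cell with at most $M$ points. Its likelihood is

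$$\sum_T\ \prod_{i\notin T}\mathsf f_3(y_i)\prod_{i\in T}\pi(w_i)\{\mathsf P_i(y_i)-\mathsf f_3(y_i)\},\tag{21}$$

where $T$ ranges over subsets of the points. Let $\mathsf q_\vartheta$ be its mean under the unconditioned process. Differentiating the Poisson series gives two terms in $\partial_\vartheta\mathsf q_\vartheta$. The first differentiates $Q$. The second adds one mark and integrates it against $\mathsf m$.

An added mark multiplies $\pi$ by $g$ and changes $\mathsf P$ into $\mathsf P+\zeta\mathsf P^{(l)}+(1+\zeta)A\varrho_L\mathsf f_1$, where

$$\mathsf P^{(l)}=\varrho_l\mathsf f_2(2^l\cdot)+\sum_{l'>l}(\varrho_{l'}-\varrho_{l'-1})\mathsf f_2(2^{l'}\cdot)+\varrho_LQ\,\mathsf f_1 .$$

Apply (19) to each $T$ with $F_i=\mathsf P_i-\mathsf f_3$, $F_i'=\varrho_L\mathsf f_1$ and $F_{il}=\mathsf P_i^{(l)}$, evaluated at $(w_i,y_i)$. The first sum in (19) cancels the derivative of $Q$ exactly.

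Put $\mathsf F=\prod_i(\mathsf f_0+\mathsf f_3)(y_i)$. With $j$ marks, the remaining factors grow at most as $C^j$, which has bounded Poisson mean. Hence

$$|\mathsf q_\vartheta-\mathsf q_0|\le C\bar\vartheta\,\mathsf F\sum_{T}\sum_{i\in T}\sum_l\mathsf B_{il}^T\big(1\{|y_i|\le2^{-l}\}+H^q\big),$$

where $\mathsf B^T_{il}$ are the weights for the set $T$. Conditioning on at most $M$ marks changes each mean of (21) by at most $Cn^{-\kappa(M+1)}\mathsf F$. The conditioned mixture at $\vartheta=0$ is at least $C^{-1}\mathsf F$. The weights have bounded sum and $H^{2q}\le2^{-L}$. So the chi-square divergence in the cell, and hence the Kullback–Leibler divergence, is at most

$$C\bar\vartheta^2\sum_T\sum_{i\in T}\sum_l2^{-l}\mathsf B_{il}^T+Cn^{-2\kappa(M+1)}.$$

Some cell has more than $M$ points with probability at most $N(nH)^{M+1}\to0$. Sum the last display over the occupied cells, and use Lemma A.7(b) and Markov's inequality. With probability tending to one over the covariates, every mixture indexed by $\Sigma$ has divergence at most

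$$\ell_n\,n\bar\vartheta^2t^\omega+o(1)\le\ell_n\,n^{2e_3/\gamma-4\kappa}+o(1)=o(m)$$

from the common mixture with all $\vartheta_I=0$. Here we used $1+\omega(q-e_3)=e_3(2+2/\gamma)$ and $m\ge n^{2e_3/\gamma}$.

By Fano's inequality, the testing error tends to one. Since $m^{-\gamma/2}=n^{-e_3-O(\kappa)}$ and $\kappa$ is arbitrarily small, (10) holds for $e>e_3$. ∎
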